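# Solving a Convex Generalized Fractional Program by One Convex Program and One Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Charnes–Cooper transformation turns a convex fractional program with one ratio into a single convex program. We give a counterpart for minimizing the largest of $m$ ratios. Consider a convex generalized fractional program with a compact feasible set and positive denominators. We construct a parameter-free convex program on $m$ copies of the feasible set. Each of its solutions defines a nonnegative $m\times m$ matrix whose right and left Perron vectors give exact solutions of the original problem and of its dual. No uniqueness, smoothness or constraint qualification is required, and an inexact solution gives a duality gap at most proportional to its residual. For linear ratios on a polytope the convex program is a system of linear inequalities. For generalized eigenvalue minimization, with bounded, strictly feasible constraints and a positive definite denominator, it is a semidefinite feasibility problem. Finally, $m$ copies are shown to be necessary within the class of monotone semialgebraic reformulations that do not depend on the instance.

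**Key words:** Generalized fractional programming, Charnes–Cooper transformation, duality, Perron vector, ratio games, semidefinite programming.

## 1. Introduction

A convex fractional program with one ratio can be solved in two ways. One may search for the root of a parametric function, solving a convex program for each trial value (Dinkelbach, 1967). Or one may change variables and solve a single convex program (Charnes and Cooper, 1962; Schaible, 1974). For generalized fractional programs, in which the largest of several ratios is minimized, this change of variables fails, because it normalizes only one denominator. These programs include ratio games and the growth model of von Neumann (1945). Their matrix version is the generalized eigenvalue problem of control theory.

The available methods therefore approach the optimal value through a sequence of trial values. This holds for the primal algorithms of Schroeder (1970) and Crouzeix *et al.* (1985), for the superlinearly convergent method of Gugat (1996), and for bisection (Agrawal and Boyd, 2020). It also holds for the specialized interior-point methods of Boyd and El Ghaoui (1993) and Nesterov and Nemirovskii (1995). Barros *et al.* (1996a, 1996b) showed that the dual problem can drive such a sequence. Their algorithms converge linearly, and superlinearly under further conditions that include uniqueness in a single-ratio subproblem.

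We show that the primal problem and the dual of Barros *et al.*, taken together, allow the parameter to be eliminated. The result is easiest to state for the problem of minimizing $\max_i (Ax)_i/(Bx)_i$ over the unit simplex, where $B$ is a positive matrix. The linear system

$$A\Xi B\le B\Xi A,\qquad \Xi\ge 0,$$

has a nonzero solution. For *every* nonzero solution, the right Perron vector $\theta$ of $B\Xi$ gives an optimal point, proportional to $\Xi\theta$, and the left Perron vector solves the dual. We prove the corresponding statement for all convex generalized fractional programs with a compact feasible set and positive denominators, and for their conic analogues. We know of no earlier exact reformulation of this kind.

Several ingredients are classical. Letting each player take both roles in a game is von Neumann's symmetrization (Brown and von Neumann, 1950). Ratios are compared through a skew-symmetric bilinear form in the utility theory of Fishburn (1982). Parameters are eliminated by Kronecker products in multiparameter spectral theory (Atkinson, 1972). Thompson and Weil (1971) described solutions of the growth model as generalized eigenvectors of submatrices, which have to be identified first, and Cohen and Friedland (1985) expressed the values of certain square ratio games as spectral radii. The point that appears to be new is that the symmetrized relaxation loses nothing. Its solutions need not have rank one and their marginals need not be optimal, but their Perron vectors always give optimal solutions.

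Section 2 recalls the duality result that we use. Section 3.1 contains the transformation and its error bound, and Section 3.2 specializes it to linear data. Section 4 treats conic problems. Section 5 proves the lower bound on the number of copies, and Section 6 concludes.

## 2. Generalized Fractional Programming

Let $\mathcal X\subset\mathbb R^n$ be nonempty, compact and convex, and let $I:=\{1,\dots,m\}$. Let $f,g:\mathcal X\to\mathbb R^m$ be continuous with $g>0$. Inequalities between vectors or matrices are entrywise, $e$ is the vector of ones, and $\Sigma:=\{y\in\mathbb R^m:y\ge0,\ e^\top y=1\}$. The problem

$$\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)},\tag{P}$$

is called a *convex* generalized fractional program if one of the following conditions holds, as we assume from now on.

- (C1) Every $f_i$ is convex and nonnegative, and every $g_i$ is concave.
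- (C2) Every $f_i$ is convex, and every $g_i$ is affine.

In spite of this name, $\varphi$ is in general only quasiconvex. The partial dual of Barros *et al.* is

$$\max_{y\in\Sigma}c(y),\qquad c(y):=\min_{x\in\mathcal X}\frac{y^\top f(x)}{y^\top g(x)}.\tag{Q}$$

Clearly $c(y)\le\varphi(x)$ for all $x\in\mathcal X$ and $y\in\Sigma$. By the minimax theorem of Sion (1958), both problems have optimal solutions and the same value $\lambda_*$ (Barros *et al.*, 1996b, Section 2). Optimal solutions $x_*$ and $y_*$ thus satisfy

$$f(x_*)\le\lambda_*g(x_*),\qquad \lambda_*y_*^\top g(x)\le y_*^\top f(x)\quad\text{for all }x\in\mathcal X.\tag{1}$$

Multiply the first inequality by $y_*^\top g(x)$ and the second by $g(x_*)$. This gives

$$f(x_*)\,y_*^\top g(x)\le g(x_*)\,y_*^\top f(x)\quad\text{for all }x\in\mathcal X.\tag{2}$$

The value $\lambda_*$ has disappeared, and the unknowns enter only through the matrices $f(x_*)y_*^\top$ and $g(x_*)y_*^\top$. We will obtain a convex problem by allowing a different point of $\mathcal X$ in each of their columns.

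We also use Perron's theorem: a square matrix with positive entries has a positive eigenvalue with positive left and right eigenvectors, each unique up to scale. Finally, put

$$\delta:=\min_{x\in\mathcal X}\min_{i\in I}g_i(x),\qquad \Delta:=\max_{x\in\mathcal X}\max_{i\in I}g_i(x),\qquad \kappa:=\Delta/\delta .$$

## 3. Using Duality to Eliminate the Parameter

### 3.1. Nonlinear Case

Consider the compact convex set

$$\mathcal T:=\{(\sigma,\xi^1,\dots,\xi^m):\sigma\in\Sigma,\ \xi^j\in\sigma_j\mathcal X\text{ for all }j\in I\}.$$

For $(\sigma,\xi)\in\mathcal T$ write $\xi^j=\sigma_jx^j$ with $x^j\in\mathcal X$, where $x^j$ is arbitrary if $\sigma_j=0$. Define two $m\times m$ matrices by

$$U_{ij}:=\sigma_jf_i(x^j),\qquad W_{ij}:=\sigma_jg_i(x^j).$$

The transformed problem is

$$\min_{(\sigma,\xi)\in\mathcal T}\Phi(\sigma,\xi),\qquad \Phi(\sigma,\xi):=\max_{i\in I}\max_{x\in\mathcal X}\big(Ug(x)-Wf(x)\big)_i.\tag{T}$$

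Each inner problem maximizes a concave function over $\mathcal X$. If $U'$ and $W'$ denote the matrices of a second point of $\mathcal T$, we can also write

$$\Phi(\sigma,\xi)=\max_{(\sigma',\xi')\in\mathcal T}\operatorname{tr}(UW'-WU'),\tag{3}$$

because this trace equals $\sum_i\sigma'_i\big(Ug(x'^i)-Wf(x'^i)\big)_i$. So (T) is a symmetric zero-sum game with an explicit payoff.

**LEMMA 1.** *The function $\Phi$ is continuous and convex on $\mathcal T$, and its minimum is zero.*

*Proof.* The entries $U_{ij}$ and $W_{ij}$ are the perspectives of $f_i$ and $g_i$, evaluated at $(\sigma_j,\xi^j)$. They are continuous on $\mathcal T$, since $f$ and $g$ are continuous and bounded. Moreover $U_{ij}$ is convex and $W_{ij}$ is concave, and $W_{ij}$ is linear under (C2). We have $g(x)>0$, and $f(x)\ge0$ under (C1). Hence $\sum_j(U_{ij}g_j(x)-W_{ij}f_j(x))$ is convex in $(\sigma,\xi)$ for all $i$ and $x$. Maximizing over the compact set $I\times\mathcal X$ preserves convexity and continuity.

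Taking $(\sigma',\xi')=(\sigma,\xi)$ in (3) gives $\Phi\ge0$. For $\sigma=y_*$ and $x^1=\dots=x^m=x_*$, inequality (2) gives $\Phi\le0$. ∎

We now describe the way back from (T) to (P) and (Q). Let $(\sigma,\xi)\in\mathcal T$ and $J:=\{j:\sigma_j>0\}$. The columns of $W$ indexed by $J$ are positive, and the others vanish. Let $\rho$ be the Perron root of $W_{JJ}$, with right and left eigenvectors $\theta_J$ and $y_J$. For $i\notin J$ put $y_i:=0$ and $\theta_i:=\rho^{-1}\sum_{j\in J}W_{ij}\theta_j$. After scaling we have

$$W\theta=\rho\theta,\qquad y^\top W=\rho y^\top,\qquad \theta>0,\qquad \sigma^\top\theta=1,\qquad y\in\Sigma.\tag{4}$$

Define

$$\bar x:=\sum_{j\in I}\theta_j\xi^j,\qquad \bar\lambda:=\frac{y^\top U\theta}{y^\top W\theta}.\tag{5}$$

The point $\bar x$ is a convex combination of the $x^j$, so it lies in $\mathcal X$. We call $(\bar x,y)$ the *Perron pair* of $(\sigma,\xi)$.

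**ALGORITHM 1.**

**Step 1.** Solve the convex program (T).

**Step 2.** Compute $\theta$ and $y$ from (4).

**Step 3.** Return $\bar x$, $y$ and $\bar\lambda$ from (5), and **Stop**.

The following theorem is the main result.

**THEOREM 2.** *For every $(\sigma,\xi)\in\mathcal T$ the Perron pair satisfies*

$$\bar\lambda-\frac{\kappa+1}{\delta^2}\,\Phi(\sigma,\xi)\ \le\ c(y)\ \le\ \lambda_*\ \le\ \varphi(\bar x)\ \le\ \bar\lambda+\frac{\kappa}{\delta^2}\,\Phi(\sigma,\xi).\tag{6}$$

*In particular, if $(\sigma,\xi)$ is any solution of* (T)*, then $\bar x$ solves* (P)*, $y$ solves* (Q) *and $\bar\lambda=\lambda_*$. Every pair of optimal solutions of* (P) *and* (Q) *arises in this way.*

*Proof.* Put $\varepsilon:=\Phi(\sigma,\xi)\ge0$, so that

$$Ug(x)\le Wf(x)+\varepsilon e\quad\text{for all }x\in\mathcal X.\tag{7}$$

Define $t,\pi\in\Sigma$ by $t_j:=\sigma_j\theta_j$ and $\pi_j:=y_j\theta_j/y^\top\theta$. The eigenvector equations (4) read

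$$\rho\theta_i=\sum_jt_jg_i(x^j),\qquad \rho y_j=\sigma_j\,y^\top g(x^j).\tag{8}$$

The first gives $\rho\theta_i\in[\delta,\Delta]$ for all $i$. Averaging with the weights $\sigma$ and $y$, we see that $\rho$ and $\rho y^\top\theta$ also lie in $[\delta,\Delta]$. Therefore

$$\pi_j=y_j\,\frac{\rho\theta_j}{\rho y^\top\theta}\le\kappa y_j,\qquad \pi_j=t_j\,\frac{y^\top g(x^j)}{\rho y^\top\theta}\le\kappa t_j.\tag{9}$$

We first bound $\varphi(\bar x)$. Let $p_i:=(U\theta)_i/(\rho\theta_i)$, so that $\bar\lambda=\sum_i\pi_ip_i$. Jensen's inequality gives $f(\bar x)\le U\theta$ and $g(\bar x)\ge W\theta=\rho\theta$. Under (C2) the second inequality is an equality, and under (C1) the numerators are nonnegative. In both cases $\varphi(\bar x)\le\max_ip_i$.

Take $x=x^j$ in (7), multiply by $t_j$ and sum over $j$. We obtain $UW\theta\le WU\theta+\varepsilon e$. Substituting $W\theta=\rho\theta$ and $(U\theta)_j=\rho\theta_jp_j$, and using (8), we find for every $i$ that

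$$\sum_jt_jg_i(x^j)\,(p_i-p_j)\le\varepsilon/\rho\le\varepsilon/\delta.$$

Choose $i$ with $p_i$ maximal. All terms on the left are then nonnegative, so $\sum_jt_j(p_i-p_j)\le\varepsilon/\delta^2$. By (9),

$$\varphi(\bar x)-\bar\lambda\le\sum_j\pi_j(p_i-p_j)\le\kappa\varepsilon/\delta^2 .$$

We next bound $c(y)$. For $j\in J$ let $s_j:=y^\top f(x^j)/y^\top g(x^j)$. By (8) we have $(y^\top U)_j=\rho y_js_j$, and hence $\bar\lambda=\sum_{j\in J}\pi_js_j$. Multiplying (7) by $y^\top/\rho$ gives

$$\sum_{j\in J}y_js_jg_j(x)\le y^\top f(x)+\varepsilon/\delta\quad\text{for all }x\in\mathcal X.\tag{10}$$

Choose $k\in J$ with $s_k$ minimal. The left side of (10) is at least $s_ky^\top g(x)$, so $c(y)\ge s_k-\varepsilon/\delta^2$. Taking $x=x^k$ in (10) gives

$$\sum_{j\in J}y_jg_j(x^k)\,(s_j-s_k)\le\varepsilon/\delta.\tag{11}$$

Again all terms are nonnegative. By (9) we get $\bar\lambda-s_k=\sum_{j\in J}\pi_j(s_j-s_k)\le\kappa\varepsilon/\delta^2$. This proves (6).

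The second assertion follows from Lemma 1. For the last one, take $\sigma=y_*$ and $x^j=x_*$ for all $j$. Then $\bar x=x_*$, and the left Perron vector of $W=g(x_*)y_*^\top$ is $y_*$. ∎

By (6), the duality gap of the Perron pair is at most $3\Delta\delta^{-3}\Phi$. Thus any convergence rate for the objective of the convex program (T) carries over to (P) and (Q).

Under a uniqueness condition of the type used by Barros *et al.* for superlinear convergence, Step 1 alone solves (P).

**COROLLARY 3.** *Let $(\sigma,\xi)$ solve* (T) *and let $y_*$ solve* (Q)*. Then every $x^j$ with $\sigma_j>0$ attains the minimum defining $c(y_*)$. If that minimizer is unique, every such $x^j$ solves* (P)*.*

*Proof.* Let $x_*$ solve (P). By (7) with $\varepsilon=0$ and by (1),

$$0\ge y_*^\top\big(Ug(x_*)-Wf(x_*)\big)\ge\sum_j\sigma_jg_j(x_*)\;y_*^\top\big(f(x^j)-\lambda_*g(x^j)\big).$$

Every term of the sum is nonnegative by (1), so every term vanishes. By (1), $x_*$ also attains $c(y_*)$, which gives the second assertion. ∎

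The same Perron vector also solves the standard dual studied by Barros *et al.* (1996b). Suppose that $\mathcal X=\{x\in S:h(x)\le0\}$, where $S$ is compact and convex and $h:\mathbb R^n\to\mathbb R^r$ is convex. Suppose that the assumptions on $f$ and $g$ hold on $S$. Assume Slater's condition: some point in the relative interior of $S$ satisfies $h\le0$, strictly in the nonaffine components. The standard dual is

$$\max_{y\in\Sigma,\,z\ge0}\ \min_{x\in S}\ \frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)}.\tag{D}$$

**COROLLARY 4.** *Under these assumptions, $(\sigma,\xi)\in\mathcal T$ solves* (T) *if and only if some $m\times r$ matrix $Z\ge0$ satisfies*

$$Wf(x)-Ug(x)+Zh(x)\ge0\quad\text{for all }x\in S.\tag{12}$$

*In that case $(y,Z^\top y/\rho)$ solves* (D)*.*

*Proof.* Every component of $Wf-Ug$ is convex on $S$. The equivalence is therefore the Lagrange multiplier theorem (Rockafellar, 1970, Theorem 28.2), applied to each component. For $\varepsilon=0$, inequality (11) shows that all $s_j$ equal $\bar\lambda=\lambda_*$, that is, $y^\top U=\lambda_*\rho y^\top$. Multiplying (12) by $y^\top/\rho$ now shows that the objective of (D) at $(y,Z^\top y/\rho)$ is at least $\lambda_*$. By weak duality no point does better. ∎

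### 3.2. Linear Case

Let $f(x)=Ax+\alpha$ and $g(x)=Bx+\beta$. Let $\mathcal X=\{x\ge0:Cx\le\gamma\}$ be nonempty and bounded, where $C$ has $r$ rows, and let $g>0$ on $\mathcal X$. Collect the vectors $\xi^j$ in an $n\times m$ matrix $\Xi$. Then

$$U=A\Xi+\alpha\sigma^\top,\qquad W=B\Xi+\beta\sigma^\top$$

are linear in the unknowns.

**COROLLARY 5.** *The linear system*

$$\begin{gathered}
\Xi\ge0,\qquad \sigma\in\Sigma,\qquad Z\ge0,\qquad C\Xi\le\gamma\sigma^\top,\\
WA-UB+ZC\ge0,\qquad W\alpha-U\beta-Z\gamma\ge0
\end{gathered}\tag{L}$$

*in $m(n+r+1)$ unknowns is feasible. The Perron pair of any of its solutions solves* (P) *and* (Q)*.*

*Proof.* Since $\mathcal X$ is nonempty and bounded, the conditions on $\sigma$ and $\Xi$ in the first line describe $\mathcal T$. By linear programming duality, the affine function $(WA-UB)x+W\alpha-U\beta$ is nonnegative on $\mathcal X$ if and only if the second line holds for some $Z\ge0$. Apply Lemma 1 and Theorem 2. ∎

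Each coefficient of (L) is computed from the data by at most three arithmetic operations. Hence any strongly polynomial algorithm for linear programming, such as the one announced by Li *et al.* (2026), performs Step 1 in strongly polynomial time.

For rational data (L) has a rational solution, so all irrationality in the answer comes from Step 2. That step cannot be avoided by any reduction to rational linear programs. Indeed, for $f(x)=x$ and $g(x)=Bx$ on the unit simplex, with $B$ square and positive, the solution of (P) is the Perron vector of $B$.

If $\mathcal X$ is the unit simplex and $\alpha=\beta=0$, then (P) is a ratio game, and the solutions of (T) are given by

$$A\Xi B\le B\Xi A,\qquad \Xi\ge0,\qquad e^\top\Xi e=1.\tag{13}$$

These are the optimal strategies of the ordinary skew-symmetric matrix game with entry $a_{il}b_{kj}-b_{il}a_{kj}$ in row $(i,j)$ and column $(k,l)$.

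Von Neumann's model is covered as well. It has nonnegative input and output matrices $A$ and $B$ with $A+B>0$, and asks for the largest $\tau$ such that $Bx\ge\tau Ax$ for some $x$ in the simplex. This condition is equivalent to $Ax\le(1+\tau)^{-1}(A+B)x$, so (13) applies to the pair $(A,A+B)$.

As an example, take

$$A=\begin{pmatrix}2&-1&1\\-1&1&0\end{pmatrix},\qquad B=\begin{pmatrix}2&1&1\\1&1&1\end{pmatrix},\qquad \Xi=\frac15\begin{pmatrix}1&1\\1&2\\0&0\end{pmatrix}.$$

Then $5U$ is the identity matrix, and

$$5W=\begin{pmatrix}3&4\\2&3\end{pmatrix},\qquad 5(WA-UB)=\begin{pmatrix}0&0&2\\0&0&1\end{pmatrix},$$

so (13) holds. The Perron vectors are $\theta\propto(\sqrt2,1)$ and $y\propto(1,\sqrt2)$. Hence $\bar x\propto(1,\sqrt2,0)$ and $\lambda_*=3-2\sqrt2$. The marginal $\Xi e$ is rational and therefore not optimal.

## 4. Conic Case

Let $\mathcal K\subset\mathbb R^n$ and $\mathcal C\subset\mathbb R^m$ be proper cones, that is, closed, convex and pointed, with nonempty interior. Denote their duals by $\mathcal K^*$ and $\mathcal C^*$. Let $A$ and $B$ be $m\times n$ matrices. Positivity of the denominators becomes the assumption

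$$y^\top Bx>0\quad\text{for all nonzero }x\in\mathcal K\text{ and nonzero }y\in\mathcal C^*.\tag{14}$$

For such $x$ and $y$ it gives $Bx\in\operatorname{int}\mathcal C$ and $B^\top y\in\operatorname{int}\mathcal K^*$. Consider the problems

$$\min\{\lambda:\lambda Bx-Ax\in\mathcal C,\ 0\ne x\in\mathcal K\},\tag{CP}$$

$$\max\{\lambda:A^\top y-\lambda B^\top y\in\mathcal K^*,\ 0\ne y\in\mathcal C^*\}.\tag{CQ}$$

They are the min-max and the max-min problem for $y^\top Ax/y^\top Bx$ on compact bases of $\mathcal K$ and $\mathcal C^*$. By Sion's theorem they have solutions $x_*$, $y_*$ and a common value $\lambda_*$.

**PROPOSITION 6.** *Assume* (14)*, and let $\Xi\ne0$ be an $n\times m$ matrix with*

$$\Xi\,\mathcal C\subset\mathcal K,\qquad (B\Xi A-A\Xi B)\,\mathcal K\subset\mathcal C.\tag{15}$$

*Then $\Xi B$ has an eigenvector $x\in\mathcal K$ and $(B\Xi)^\top$ has an eigenvector $y\in\mathcal C^*$. Any such eigenvectors solve* (CP) *and* (CQ)*, and $\lambda_*=y^\top Ax/y^\top Bx$.*

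*Proof.* The matrix $\Xi$ annihilates no interior point $c$ of $\mathcal C$. Otherwise $\Xi(c\pm d)=\pm\Xi d$ would lie in $\mathcal K$ for all small $d$, which forces $\Xi=0$. Likewise $\Xi^\top$ maps $\mathcal K^*$ into $\mathcal C^*$ and annihilates no interior point. Hence $\Xi B$ maps $\mathcal K\setminus\{0\}$ into itself, and $\Xi^\top B^\top$ maps $\mathcal C^*\setminus\{0\}$ into itself. Brouwer's theorem, applied on bases of the cones, gives the eigenvectors.

Let $x$ and $y$ be any such eigenvectors. Both eigenvalues equal $\rho:=y^\top B\Xi Bx/y^\top Bx>0$. Let $\lambda$ be the smallest number with $s:=\lambda Bx-Ax\in\mathcal C$. Then $s\notin\operatorname{int}\mathcal C$. From $\Xi Bx=\rho x$ we obtain

$$\rho s=B\Xi s+(B\Xi A-A\Xi B)x.$$

The last term lies in $\mathcal C$, and $\Xi s\in\mathcal K$. If $\Xi s\ne0$, then $B\Xi s$, and hence $s$, would be interior to $\mathcal C$. So $\Xi s=0$ and $\rho y^\top s=y^\top B\Xi s=0$. This means that $\lambda=y^\top Ax/y^\top Bx$.

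Now let $\mu$ be the largest number with $t:=A^\top y-\mu B^\top y\in\mathcal K^*$. Then

$$\rho t=B^\top\Xi^\top t+(B\Xi A-A\Xi B)^\top y.$$

The same argument gives $\Xi^\top t=0$ and $\rho t^\top x=t^\top\Xi Bx=0$. So $\mu=\lambda$, and weak duality shows that $x$ and $y$ are optimal. ∎

Conditions (15) are convex, but they can be hard to test. It is enough to impose stronger conditions that $x_*y_*^\top$ still satisfies. Suppose that

$$\mathcal K=\Big\{x:P(x):=\sum_jx_jP_j\succeq0\Big\},\qquad \mathcal C^*=\Big\{y:Q(y):=\sum_iy_iQ_i\succeq0\Big\},\tag{16}$$

with symmetric matrices $P_j$ and $Q_i$, and that both matrix inequalities are strictly feasible.

**THEOREM 7.** *Assume* (14) *and* (16)*, and put $L(\Xi):=\sum_{i,j}\Xi_{ji}\,Q_i\otimes P_j$. The semidefinite system*

$$\begin{gathered}
L(\Xi)\succeq0,\qquad \operatorname{tr}L(\Xi)=1,\qquad Z\succeq0,\\
(B\Xi A-A\Xi B)_{ij}=\operatorname{tr}\big(Z(Q_i\otimes P_j)\big)\quad\text{for all }i,j
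\end{gathered}\tag{S}$$

*is feasible. Each of its solutions satisfies* (15)*, so the eigenvectors of Proposition 6 solve* (CP) *and* (CQ)*.*

*Proof.* By strict feasibility and semidefinite duality, $\mathcal K^*$ consists of the vectors $k=(\operatorname{tr}P_jS)_j$ with $S\succeq0$. Likewise $\mathcal C$ consists of the vectors $c=(\operatorname{tr}Q_iT)_i$ with $T\succeq0$. For a solution of (S), and for $x\in\mathcal K$ and $y\in\mathcal C^*$, we have

$$k^\top\Xi c=\operatorname{tr}\big(L(\Xi)(T\otimes S)\big)\ge0,\qquad y^\top(B\Xi A-A\Xi B)x=\operatorname{tr}\big(Z(Q(y)\otimes P(x))\big)\ge0.$$

This is (15), and the trace condition gives $\Xi\ne0$.

For feasibility take $\Xi=x_*y_*^\top$. Then $L(\Xi)=Q(y_*)\otimes P(x_*)$ is positive semidefinite. It is nonzero because the cones are pointed, so we may scale it to trace one. Moreover

$$B\Xi A-A\Xi B=(Bx_*)(A^\top y_*-\lambda_*B^\top y_*)^\top+(\lambda_*Bx_*-Ax_*)(B^\top y_*)^\top.$$

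Both terms have the form $ck^\top$ with $c\in\mathcal C$ and $k\in\mathcal K^*$. The sum of the two corresponding matrices $T\otimes S$ is a suitable $Z$. ∎

The generalized eigenvalue problem of Boyd and El Ghaoui (1993) is

$$\min\{\lambda:\lambda B(x)-A(x)\succeq0,\ C(x)\succeq0\},$$

with affine symmetric matrix functions. Suppose that $C(x)\succeq0$ is strictly feasible and has a bounded solution set, on which $B(x)\succ0$. Let $\mathcal K$ be the cone over that set, obtained by homogenization, and let $\mathcal C$ be the semidefinite cone. Then (14) and (16) hold. So this problem is solved exactly by one semidefinite system and one eigenvalue problem.

The dependence on $\lambda$ need not be linear. The next proof uses divided differences as in the Loewner pencil (Mayo and Antoulas, 2007), and moment cones as in polynomial games (Parrilo, 2006).

**COROLLARY 8.** *Let $M(\lambda)$ be an $m\times n$ matrix of polynomials of degree at most $d$, all with negative derivative on $[0,1]$. Suppose that the matrix game $M(\lambda_*)$ has value zero for some $\lambda_*\in[0,1]$. Then $\lambda_*$ and optimal strategies of $M(\lambda_*)$ are obtained by Proposition 6 from one system* (S) *with matrices of order $O(mnd^2)$.*

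*Proof.* Define the polynomial matrices

$$D(s,t):=\frac{M(s)-M(t)}{t-s},\qquad N(s,t):=M(s)+sD(s,t)=M(t)+tD(s,t).$$

Then $D>0$ on $[0,1]^2$, and $N(s,t)-\lambda_*D(s,t)=M(\lambda_*)$ whenever $s=\lambda_*$ or $t=\lambda_*$.

Let $\mathcal M$ be the cone of moment vectors of orders $0,\dots,2d$ of nonnegative measures on $[0,1]$. It is proper and is described by two strictly feasible Hankel matrix inequalities (Karlin and Studden, 1966). Put $\mathcal K:=\mathcal M^n$ and $\mathcal C^*:=\mathcal M^m$. If $x$ and $y$ are the moments of measures $\mu_j$ and $\nu_i$, define

$$y^\top Ax:=\sum_{i,j}\iint N_{ij}(s,t)\,d\nu_i(s)\,d\mu_j(t),$$

and define $B$ in the same way from $D$. Then (14) holds.

Placing optimal strategies of $M(\lambda_*)$ at the point $\lambda_*$ gives feasible solutions of (CP) and (CQ) at level $\lambda_*$. So $\lambda_*$ is their value. Now let $x$ solve (CP). Testing it against the point masses at $s=\lambda_*$ gives $\sum_jM_{ij}(\lambda_*)\mu_j([0,1])\le0$ for every $i$. Hence its normalized zeroth moments form an optimal strategy. The argument for $y$ is symmetric. ∎

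## 5. Number of Copies

The Charnes–Cooper program contains the feasible set once, whereas (T) contains it $m$ times. We show that this number cannot be lowered within a broad class of reformulations. It suffices to consider affine $f$ and $g$. An instance is then represented by the convex cone

$$K:=\{\sigma(f(x),g(x)):\sigma\ge0,\ x\in\mathcal X\}\subset\mathbb R^{2m}.$$

**DEFINITION 9.** A *scheme with $q$ copies* is a semialgebraic set $\Gamma$ of pairs $(z,\zeta)\in(\mathbb R^{2m})^q\times(\mathbb R^{2m})^q$ that does not depend on the instance and is monotone:

$$\sum_{j=1}^q\langle\zeta^j-\zeta'^j,z^j-z'^j\rangle\ge0\quad\text{for all }(z,\zeta),(z',\zeta')\in\Gamma.$$

Its *solutions* for an instance are the pairs in $\Gamma$ with $z^j\in K$, $\zeta^j\in K^*$ and $\langle\zeta^j,z^j\rangle=0$ for all $j$. The scheme is *exact* if every affine instance has a solution in which, for some $j$, we have $\zeta^j\ne0$ and $z^j$ is a positive multiple of $(f(x_*),g(x_*))$ with $x_*$ optimal.

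If $\Gamma$ is the graph of the subdifferential of a convex semialgebraic function, the solutions are the Karush–Kuhn–Tucker pairs for minimizing that function over $K^q$. Convex-concave saddle problems are included in the same way. Exactness asks only that one copy be located at the optimum with a nonzero multiplier.

The Charnes–Cooper program is an exact scheme with $m=q=1$. Problem (T) is an exact scheme with $q=m$. To see this, let $(U,W)$ range over all pairs of matrices with $e^\top We=1$. Let $z^j$ consist of the $j$th columns of $U$ and $W$, and let $\zeta^j$ consist of the $j$th rows of $W$ and $-U$. This set is monotone because $\operatorname{tr}(WU-UW)=0$. Up to scale its solutions are those of (T), and the solution constructed in Lemma 1 shows that it is exact.

**THEOREM 10.** *Every exact scheme for $m$ ratios has at least $m$ copies.*

*Proof.* Let $m\ge2$, and let $\Gamma$ be an exact scheme with $q$ copies. We move the optimum of a generic instance while hardly changing the instance near the other copies. Monotonicity then yields a rank condition.

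*A family of instances.* Let $H:=\{(u,v)\in\mathbb R^m\times\mathbb R^m:v_m=1\}$. We use sets $\mathcal X\subset H$, with $f(u,v)=u$ and $g(u,v)=v$. Gradients are taken within $H$, and a prime now denotes deletion of the last coordinate. For $a=(\lambda,v,y)$ with $v,y>0$ and $v_m=y_m=1$, put

$$z_a:=(\lambda v,v),\qquad \zeta_a:=(y,-\lambda y).$$

Then

$$\langle\zeta_a,z_b\rangle=(\lambda_b-\lambda_a)\,y_a^\top v_b.\tag{17}$$

Fix $R=1/4$ and $c:=(Re/\sqrt m,\,e)$, and let $p_0(z):=\|z-c\|^2-R^2$. Let $\Omega\subset H$ be the ball with center $c$ and radius $2R$. Note that $v>0$ on $\Omega$. Consider polynomials $p$ on $H$ of degree at most $4q$ that are close to $p_0$. Each is strongly convex on $\Omega$, and $\mathcal X_p:=\{z\in\Omega:p(z)\le0\}$ is a smooth, strictly convex body in the interior of $\Omega$.

For each such $p$ the equations

$$p(z_a)=0,\qquad \nabla p(z_a)=-\tau\zeta_a'\tag{18}$$

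have a solution $(a,\tau)$ with $\tau>0$. Indeed, for $p_0$ they hold with $a=(0,e,e)$ and $\tau=2R/\sqrt m$. In the variables $\lambda$, $v'$ and $w:=\tau y$, the linearized equations at this point are

$$-2R\sqrt m\,d\lambda=0,\qquad 2e\,d\lambda+dw=0,\qquad 2\,dv'-w'\,d\lambda=0.$$

They have only the zero solution, so the implicit function theorem applies.

If (18) holds, then $\langle\zeta_a,\cdot\rangle$ is positive on $\mathcal X_p\setminus\{z_a\}$. Since $u\le\lambda_av$ implies $\langle\zeta_a,(u,v)\rangle\le0$, the point $z_a$ is the unique solution of (P).

*A smooth choice of solutions.* A semialgebraic set-valued map with nonempty values has a semialgebraic selection, and a semialgebraic map on an open set is $C^3$ on a dense open subset (van den Dries, 1998, Chapters 6 and 7). Hence, on some nonempty open set $\mathcal O$ of polynomials, we can choose solutions $(z,\zeta)$ that witness exactness and are $C^3$ in $p$. Shrinking $\mathcal O$, we may assume that each of the following semialgebraic conditions holds either everywhere or nowhere on $\mathcal O$: $z^j=0$; $\zeta^j=0$; $z^j$ is a positive multiple of the optimal point.

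Consider the indices $j$ with $z^j\ne0$ and $\zeta^j\ne0$. Let $J_1$ consist of those for which $z^j$ is a multiple of the optimal point, and $J_2$ of the others. By exactness, $J_1\ne\emptyset$. Since $\mathcal X_p$ is smooth, there are positive $C^3$ functions $\sigma_j,\mu_j$ of $p$ such that

$$z^j=\sigma_jz_a,\qquad \zeta^j=\mu_j\zeta_a\qquad(j\in J_1),$$

$$z^j=\sigma_jx^j,\qquad \langle\zeta^j,z\rangle=-\mu_j\nabla p(x^j)^\top(z-x^j)'\ \text{ for }z\in H\qquad(j\in J_2).$$

Here $x^j\ne z_a$ is a boundary point of $\mathcal X_p$ and is also $C^3$ in $p$.

*Moving the optimum.* Fix $\bar p\in\mathcal O$, with associated $\bar a$, $\bar\tau$ and points $\bar x^j$. Put

$$\omega(z):=\prod_{j\in J_2}\|z-\bar x^j\|^4,$$

so that $\omega(z_{\bar a})\ne0$. For $a$ near $\bar a$ there is therefore a unique affine function $\ell_a$ on $H$ such that $p_a:=\bar p+\omega\ell_a$ satisfies (18) with $\tau=\bar\tau$. It depends smoothly on $a$, and $\ell_{\bar a}=0$. Thus $p_a\in\mathcal O$, and all the quantities above become $C^3$ functions of $a$.

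Let $a$ and $b$ be within $O(\varepsilon)$ of $\bar a$. Monotonicity and complementarity give

$$\sum_{j\in J_1\cup J_2}\Big(\langle\zeta^j(a),z^j(b)\rangle+\langle\zeta^j(b),z^j(a)\rangle\Big)\le0,\tag{19}$$

since the remaining indices contribute zero. For $j\in J_2$ we have $p_a(x^j(a))=p_b(x^j(b))=0$. Convexity of $p_a$ then yields

$$\langle\zeta^j(a),x^j(b)\rangle\ge-\mu_j(a)\,p_a(x^j(b))=-\mu_j(a)\,\omega(x^j(b))\,(\ell_a-\ell_b)(x^j(b)).$$

The right side is $O(\varepsilon^5)$, because $x^j(b)-\bar x^j=O(\varepsilon)$. Let $\mu$ and $\sigma$ now denote the vectors indexed by $J_1$, and put

$$F(a,b):=\big(\mu(a)^\top\sigma(b)\big)\big(y_a^\top v_b\big)>0.$$

From (17) and (19) we obtain

$$(\lambda_b-\lambda_a)\big(F(a,b)-F(b,a)\big)\le O(\varepsilon^5).\tag{20}$$

*The rank condition.* Restrict $a$ and $b$ to the slice $\lambda=\lambda_{\bar a}$, which has the $2(m-1)$ coordinates $(v',y')$. Apply (20) with $\lambda_b$ shifted by $\pm\varepsilon^{5/2}$. Since $F$ is locally Lipschitz, we get $F(a,b)-F(b,a)=O(\varepsilon^{5/2})$ on the slice, and the same estimate holds for $\log F$. Hence the second derivatives of $\log F(a,b)-\log F(b,a)$ vanish at $(\bar a,\bar a)$. In other words, the matrix $N:=\partial_a\partial_b\log F(\bar a,\bar a)$ of mixed derivatives is symmetric.

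Write $N=N_1+N_2$, according to the two factors of $F$. The matrix of mixed derivatives of $\log\mu^\top\sigma$ with respect to $\mu$ and $\sigma$ is

$$G(\mu,\sigma):=\frac{\mathrm{Id}}{\mu^\top\sigma}-\frac{\sigma\mu^\top}{(\mu^\top\sigma)^2}.$$

It annihilates $\sigma$. By the chain rule, $\operatorname{rank}N_1\le|J_1|-1\le q-1$.

The only nonzero block of $N_2$ has rows $y'$ and columns $v'$. It is the leading principal block of $G(y,v)$ of order $m-1$, whose determinant is

$$(y^\top v)^{-(m-1)}\Big(1-\frac{y'^\top v'}{y^\top v}\Big)=(y^\top v)^{-m}\ne0.$$

So $N_2-N_2^\top$ has rank $2(m-1)$. By the symmetry of $N$ it equals $N_1^\top-N_1$, which has rank at most $2(q-1)$. Hence $q\ge m$. ∎

## 6. Conclusions

A convex generalized fractional program with a compact feasible set and positive denominators can be solved without a parametric search. One convex program and the Perron vectors of an $m\times m$ matrix give the optimal value together with primal and dual solutions. Linear data lead to a linear system, and semidefinite data satisfying (14) and (16) lead to a semidefinite system. Among the schemes of Definition 9, the transformation uses the smallest possible number of copies.

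The transformed problem is larger than a single parametric subproblem. We have not tested it numerically and do not claim that it is faster in practice than Dinkelbach-type methods. The proofs also rely on positive denominators, and they do not cover models in which a denominator may vanish on the feasible set.
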